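\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}

\begin{document}
\begin{frontmatter}

\title{Optimal Density Learning with Gaussian PSD Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gaussian PSD models are mixtures of Gaussians whose weights may be negative but form a positive semidefinite matrix. Their known optimal rates require the target density to be a sum of squares of smooth functions. We determine when this assumption can be dropped. With $N$ centres, every compactly supported $\alpha$-H\"older density on $\R^d$ is approximated at the rate $N^{-\min\{\alpha,4\}/d}$, up to a logarithmic factor, regardless of its zeros. For $d\ge3$, a common bandwidth and polynomially bounded weights, this exponent is exact in the supremum norm. In this setting, models of the usual size therefore learn at the minimax rate if and only if $\alpha\le4$. The argument also applies to polynomial features. It shows that the sum-of-squares hierarchy on spheres and tori converges at the rate $s^{-4}$ in the degree $s$, which improves on the known rate $s^{-2}$ and is sharp in dimension four and higher.
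\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Gaussian mixtures are among the most widely used density models in machine learning, since their integrals, marginals and products have closed forms. The price is that their weights must be nonnegative. Fast approximation of smooth functions relies on cancellation, and smoothing with a nonnegative kernel has order at most two, see e.g.\ the discussion in \cite{NNWG25}. Higher orders are known when the logarithm of the density is smooth \cite{KRV10}, or when the derivatives of the density divided by the density have enough moments \cite{STG13}. These conditions already fail for a density that vanishes quadratically on a hypersurface.

Positive semidefinite (PSD) models \cite{MBR20,RC21} allow cancellation and keep the closed forms. A Gaussian PSD model is a sum of squares of signed Gaussian mixtures. Such models have been used for density estimation \cite{RC21} and for sampling \cite{MBR22}. Their low-rank versions are the squared mixtures of \cite{Loc24,Loc25}, and their analogues with Fourier features provide certificates in nonconvex optimization \cite{WBR22,BR23}. Rudi and Ciliberto \cite{RC21} proved that about $\varepsilon^{-d/\alpha}$ centres suffice to approximate a density $f$ on $\R^d$ to accuracy $\varepsilon$, and that about $n^{d/(2\alpha+d)}$ centres suffice to learn it from $n$ observations at the minimax rate. Their assumption is not that $f$ has smoothness $\alpha$, but that
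\begin{align}\label{eq:assumption}
f=f_1^2+\dots+f_J^2\qquad\text{with functions $f_j$ of smoothness $\alpha$.}
\end{align}
This holds for smooth positive densities and, with two extra derivatives, when the zeros are nondegenerate \cite{RC21,MBR24}. In general, however, only $f_j\in C^{1,1}$ can be guaranteed \cite{FP78}, even for infinitely differentiable $f$ \cite{BBCP06}. This leaves open whether \eqref{eq:assumption} is needed for the rates or only for their proofs, and how well Gaussian PSD models approximate an \emph{arbitrary} smooth density.

The main result of this paper is that the answer changes at smoothness four. For $\alpha\le4$, the optimal approximation and learning rates hold for all H\"older densities, in every dimension and with no condition on their zeros. For $\alpha>4$ and $d\ge3$, they fail in the supremum norm, where the approximation order stays at four. Models of rank at most $d$ saturate already at order two. The positive results rest on one algebraic fact: if $P$ is a cubic polynomial on $\R^d$ and $P(y)+|y|^4$ is nonnegative, then $P(y)+145\,d\,|y|^4$ is a sum of squares. We apply it to the Taylor polynomials of $f$ and average the results, so that $f$ itself never has to be decomposed.

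Neither this fact nor the matching lower bound is specific to Gaussians. With polynomial features, they give the exact worst-case convergence rate of the sum-of-squares hierarchy on products of spheres of dimension at least four.

Section \ref{sec:prelim} introduces the models and the function classes. Section \ref{sec:main} states the rates and compares them with earlier ones. Section \ref{sec:error} presents the estimates behind them, Section \ref{sec:proofs} contains all proofs, and Section \ref{sec:discussion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We write $Q:=[-1,1]^d$, $|\cdot|$ for the Euclidean norm, $|\beta|$ for the order of a multi-index $\beta$, and $\|\cdot\|_p$ for the $L_p$-norm with respect to the Lebesgue measure. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on fixed parameters such as the dimension and the smoothness class, but never on the target function, the bandwidth, the number of centres or the sample size.

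\subsection{Gaussian PSD models}

For $\gamma>0$, let $g_\gamma(x):=\exp(-|x|^2/\gamma^2)$.

\begin{definition}[Gaussian PSD model]
Let $\gamma>0$, let $x_1,\dots,x_N\in\R^d$, and let $A\in\R^{N\times N}$ be symmetric and positive semidefinite. The Gaussian PSD model with bandwidth $\gamma$, centres $x_i$ and coefficient matrix $A$ is
\begin{align*}
q(x):=\sum_{i,j=1}^N A_{ij}\,g_\gamma(x-x_i)\,g_\gamma(x-x_j).
\end{align*}
Its rank is the rank of $A$. For $B>0$, we denote by $\mathcal G_N(B)$ the set of all such models with $\tr A\le N^B$, the bandwidth and the centres being arbitrary.
\end{definition}

Each product in this sum is a multiple of a Gaussian density, so $q$ is a Gaussian mixture with signed weights. If the rank is at most $r$, then $A_{ij}=\langle v_i,v_j\rangle$ for some $v_i\in\R^r$. For $q\in\mathcal G_N(B)$, the Cauchy--Schwarz inequality then gives
\begin{align}\label{eq:factor}
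q=|G|^2,\qquad G:=\sum_{i=1}^N v_i\,g_\gamma(\cdot-x_i),\qquad \sum_{i=1}^N|v_i|\le N^{(B+1)/2}.
\end{align}
Diagonal matrices give ordinary mixtures. Ranks one and two give squared mixtures with real and complex weights.

\subsection{H\"older densities}

\begin{definition}[H\"older densities]
Let $\alpha,L>0$ and $\alpha_-:=\lceil\alpha\rceil-1$. The class $\mathcal P^\alpha(L)$ consists of the probability densities $f$ on $\R^d$ that vanish outside $Q$, have partial derivatives bounded by $L$ up to order $\alpha_-$, and satisfy
$|\partial^\beta f(x)-\partial^\beta f(y)|\le L|x-y|^{\alpha-\alpha_-}$ for all $x,y\in\R^d$ and $|\beta|=\alpha_-$.
\end{definition}

We assume throughout that $L$ exceeds a sufficiently large constant depending on $\alpha$ and $d$. For $n\ge2$, set
\begin{align*}
\psi_{n,1}:=\psi_{n,2}:=n^{-\frac{\alpha}{2\alpha+d}},\qquad
\psi_{n,\infty}:=\Bigl(\frac{\log n}{n}\Bigr)^{\frac{\alpha}{2\alpha+d}}.
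\end{align*}
It is classical \cite{Stone83,Birge86,HI90} that, for $p\in\{1,2,\infty\}$ and $n$ independent observations from $f$,
\begin{align}\label{eq:minimax}
c\,\psi_{n,p}\le\inf_{\tilde f}\sup_{f\in\mathcal P^\alpha(L)}\E\|\tilde f-f\|_p\le C\,\psi_{n,p},
\end{align}
where the infimum is over all estimators. The upper bound is attained by a kernel density estimator $\tilde f_{n,p}$ with a higher-order kernel.

\subsection{Sums of squares}\label{sec:sos}

A polynomial is called SOS if it is a finite sum of squares of polynomials. If its degree is $2k$, these polynomials have degree at most $k$. Sums and products of SOS polynomials are SOS, and so are nonnegative quadratic forms and nonnegative univariate polynomials. In contrast, the Motzkin polynomial and the Choi--Lam form,
\begin{align}\label{eq:nonsos}
M_{\mathrm{Mo}}(u):=1+u_1^4u_2^2+u_1^2u_2^4-3u_1^2u_2^2,\qquad
M_{\mathrm{CL}}(u):=u_4^4+u_1^2u_2^2+u_2^2u_3^2+u_3^2u_1^2-4u_1u_2u_3u_4,
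\end{align}
are nonnegative and not SOS. The same is true of $M_{\mathrm{CL}}(u_1,u_2,u_3,1)$, see \cite{CL77,Rez00}.

Let $V$ be a finite-dimensional space of continuous functions on a compact set, and let $r\in\mathbb N\cup\{\infty\}$. Then the finite sums of at most $r$ squares of elements of $V$ form a closed set. Indeed, diagonalizing the Gram matrix shows that $\dim V$ squares always suffice, and a bounded sum of squares has bounded terms.

\section{Main results}\label{sec:main}

\subsection{Convergence rates}

Our upper bounds are governed by the exponent
\begin{align}\label{eq:a}
a:=\begin{cases}\alpha&\text{if } d=1,\\ \min\{\alpha,4\}&\text{if } d\ge2.\end{cases}
\end{align}

\begin{theorem}\label{thm:upper}
Let $d\ge1$ and $\alpha>0$. There is a constant $B_0=B_0(\alpha,d)$ such that, for all sufficiently large $N$, one can choose a bandwidth and $N$ centres with the following property. For every $f\in\mathcal P^\alpha(L)$, there is a probability density $q\in\mathcal G_N(B_0)$ with this bandwidth and these centres that satisfies
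\begin{align*}
\|f-q\|_p\le C(\log N)^{a/2}N^{-a/d},\qquad 1\le p\le\infty .
\end{align*}
Its coefficient matrix is block diagonal, with a block structure that does not depend on $f$ and a block size that depends only on $\alpha$ and $d$.
\end{theorem}

The next theorem shows that the threshold four in \eqref{eq:a} is a property of the model.

\begin{theorem}\label{thm:lower}
Let $\alpha,B>0$ and $1\le p\le\infty$, and let $N$ be sufficiently large.
\begin{enumerate}
\item[(i)] Put $b:=\alpha$ if $d=1$, $b:=\min\{\alpha,6+2/p\}$ if $d=2$, and $b:=\min\{\alpha,4+3/p\}$ if $d\ge3$. Then
\begin{align}\label{eq:lower}
\sup_{f\in\mathcal P^\alpha(L)}\ \inf_{q\in\mathcal G_N(B)}\|f-q\|_p\ge c\,(\log N)^{-b}N^{-b/d}.
\end{align}
\item[(ii)] If the infimum is restricted to models of rank at most $r$, where $1\le r\le d$, then \eqref{eq:lower} holds with $\min\{\alpha,2+r/p\}$ in place of $b$.
\item[(iii)] If $d\ge4$, there is an infinitely differentiable density $f$, supported in $Q$ and independent of $N$, such that $\|f-q\|_\infty\ge c(\log N)^{-4}N^{-4/d}$ for all $q\in\mathcal G_N(B)$.
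\end{enumerate}
\end{theorem}

The two theorems match up to logarithmic factors for every $p$ if $\alpha\le4$ or $d=1$. They match for every $\alpha$ if $p=\infty$ and $d\ge3$.

We now turn to learning from independent observations $X_1,\dots,X_n$ with density $f$. Let $\mathcal C_N$ be the set of probability densities that have the bandwidth, centres and block structure of Theorem \ref{thm:upper} and satisfy $\tr A\le N^{B_0}$. This set is convex and compact. We consider the least squares estimator, whose criterion is that of \cite{RC21} without the penalty, and a measurably chosen projection of the kernel estimator:
\begin{align*}
\hat q_{\mathrm{LS}}:=\argmin_{q\in\mathcal C_N}\Bigl(\|q\|_2^2-\frac2n\sum_{i=1}^nq(X_i)\Bigr),\qquad
\hat q_p\in\argmin_{q\in\mathcal C_N}\|q-\tilde f_{n,p}\|_p .
\end{align*}
Both are defined by convex programs in $O(N)$ variables.

\begin{theorem}\label{thm:learning}
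Let $p\in\{1,2,\infty\}$ and $n\ge2$, and let $N$ be sufficiently large. For all $f\in\mathcal P^\alpha(L)$,
\begin{align*}
\E\|\hat q_{\mathrm{LS}}-f\|_2&\le C\bigl(\sqrt{N/n}+(\log N)^{a/2}N^{-a/d}\bigr),\\
\E\|\hat q_p-f\|_p&\le C\bigl(\psi_{n,p}+(\log N)^{a/2}N^{-a/d}\bigr).
\end{align*}
Conversely, with $b$ as in Theorem \ref{thm:lower}(i), every estimator $\hat q$ with values in $\mathcal G_N(B)$ satisfies
\begin{align*}
\sup_{f\in\mathcal P^\alpha(L)}\E\|\hat q-f\|_p\ge c\bigl(\psi_{n,p}+(\log N)^{-b}N^{-b/d}\bigr).
\end{align*}
\end{theorem}

For $\alpha\le4$, the choice $N=\lceil n^{d/(2\alpha+d)}(\log n)^{d/2}\rceil$ makes $\hat q_p$ minimax optimal, and $\hat q_{\mathrm{LS}}$ optimal up to a logarithmic factor. For $d\ge3$, $B\ge B_0$ and any $\alpha$, the smallest number of centres with which the minimax rate in the supremum norm can be attained is, up to logarithmic factors,
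\begin{align*}
n^{\frac{d}{2\alpha+d}\max\{1,\,\alpha/4\}} .
\end{align*}

Our last result replaces Gaussians by polynomials. Let $X=\mathbb S^{d_1}\times\dots\times\mathbb S^{d_I}\subset\R^D$ be a product of unit spheres of dimensions $d_i\ge1$. A product of circles is a torus, and the polynomials on it are the trigonometric polynomials. Let $\Pi_s$ be the space of polynomials of degree at most $s$ restricted to $X$, and let $\Sigma_s$ be the cone of sums of squares of elements of $\Pi_s$. For a polynomial $f$ with extreme values $f_{\min}$ and $f_{\max}$ on $X$, level $s$ of the sum-of-squares hierarchy \cite{Las01} is the semidefinite program
\begin{align*}
f_{(s)}:=\sup\{\tau\in\R: f-\tau\in\Sigma_s\}.
\end{align*}

\begin{theorem}\label{thm:hierarchy}
There is a constant $C_X$ such that, for all $\nu\ge1$, $f\in\Pi_\nu$ and $s\ge C_X\nu$,
\begin{align*}
0\le f_{\min}-f_{(s)}\le C_X\,(f_{\max}-f_{\min})\Bigl(\frac{\nu}{s}\Bigr)^4 .
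\end{align*}
If $d_1+\dots+d_I\ge4$, there are $f\in\Pi_4$ and $c>0$ such that $f_{\min}-f_{(s)}\ge c\,s^{-4}$ for all $s\ge2$.
\end{theorem}

\subsection{Rate Analysis}

We first compare Theorems \ref{thm:upper} and \ref{thm:learning} with \cite{RC21}. That paper obtains the $L_2$-rate $N^{-\alpha/d}$, up to logarithms, under \eqref{eq:assumption} with bounded $f_j$ of Sobolev smoothness $\alpha$. For an arbitrary smooth density, the best earlier rate known to us for this model is $N^{-2/d}$. It follows either from Gaussian smoothing or from inserting the Fefferman--Phong decomposition \cite{FP78} into \cite{RC21}. For $\alpha\ge4$, Theorem \ref{thm:upper} thus reduces the number of centres needed for accuracy $\varepsilon$ from about $\varepsilon^{-d/2}$ to about $\varepsilon^{-d/4}$. Moreover, its coefficient matrix has only $O(N)$ nonzero entries. In the other direction, Theorem \ref{thm:lower} shows that the $L_2$-rate of \cite{RC21} does not extend to all H\"older densities when $d\ge3$ and $\alpha>11/2$.

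Separations between a single square and sums of squares were proved in \cite{Loc25} for the size of probabilistic circuits with a growing number of variables. Theorem \ref{thm:lower}(ii) gives a separation of rates in a fixed dimension. In the supremum norm, $d$ squares give at most order two, whereas unrestricted sums give order at least four.

For the sum-of-squares hierarchy, the best general bound known to us is $O(s^{-2})$. It was proved by Fang and Fawzi \cite{FF21} for the sphere, by Laurent and Slot \cite{LS23} for the cube, and by Bach and Rudi \cite{BR23} for the torus. Faster rates were obtained in \cite{WBR22,BR23} under nondegeneracy conditions on the minimizers. The general bounds integrate a squared kernel against nonnegative \emph{numbers}. We integrate it against SOS \emph{polynomials} of degree four, and use the kernel inversion of \cite{FF21} only to absorb the remainder.

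Theorem \ref{thm:hierarchy} also covers the cube. Regard a polynomial $f(x)$ as a function on the torus $\{x_i^2+y_i^2=1,\ i\le d\}$. Every element of $\Pi_s$ has the form $\sum_Jp_J(x)\prod_{i\in J}y_i$, and averaging its square over the signs of the $y_i$ gives $\sum_Jp_J(x)^2\prod_{i\in J}(1-x_i^2)$. Hence the Schm\"udgen-type hierarchy of \cite{LS23} converges at the rate $O(s^{-4})$ as well.

\section{Error Analysis}\label{sec:error}

\subsection{Bounding the Sample Error}

Because of the block structure, $\mathcal C_N$ lies in a linear space of dimension $O(N)$. The following standard bound for projection estimators is therefore sufficient.

\begin{proposition}\label{prop:sample}
Let $V\subset L_2(\R^d)$ be a finite-dimensional space of continuous functions, let $\mathcal C\subset V$ be nonempty, closed and convex, and let $f$ be a bounded density. The minimizer $\hat q$ of $\|q\|_2^2-\frac2n\sum_iq(X_i)$ over $\mathcal C$ satisfies
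\begin{align*}
\E\|\hat q-f\|_2\le\inf_{q\in\mathcal C}\|q-f\|_2+\sqrt{\|f\|_\infty\dim V/n}.
\end{align*}
\end{proposition}

\subsection{Bounding the Approximation Error}

Let $f\ge0$ have bounded fourth derivatives. Each cubic Taylor polynomial of $f$ becomes nonnegative after a multiple of $|y|^4$ is added. The next proposition shows that a slightly larger multiple makes it SOS.

\begin{proposition}\label{prop:quartic}
Let $P$ be a polynomial of degree at most three on $\R^d$ and let $\theta>0$. If $P(y)+\theta|y|^4\ge0$ for all $y\in\R^d$, then $P(y)+145\,d\,\theta|y|^4$ is SOS.
\end{proposition}

This can be read as a polynomial counterpart of the Fefferman--Phong decomposition \cite{FP78}. Regularized Taylor polynomials with SOS structure also occur in higher-order optimization methods \cite{ACZ24,ZC26}, where the regularization is taken sufficiently large for the given polynomial. Here it is essential that the factor $145\,d$ does not depend on $P$.

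We glue the local polynomials together with a lattice of Gaussians. This step combines averaged Taylor polynomials \cite{DS80} with an approximate partition of unity \cite{MS07}.

\begin{proposition}\label{prop:gauss}
Let $a$ be given by \eqref{eq:a}, let $k:=\max\{2,\lceil a/2\rceil\}$ and let $\gamma\in(0,1]$. There is a family of at most $C\gamma^{-d}(\log(e/\gamma))^{d/2}$ centres, divided into blocks of size $\binom{d+k}{k}$, with the following property. For every $f\in\mathcal P^\alpha(L)$, there is a Gaussian PSD model $q_0$ with bandwidth $\gamma$, these centres and a block diagonal matrix $A$ such that
\begin{align*}
\|f-q_0\|_1+\|f-q_0\|_\infty\le C\gamma^a,\qquad \tr A\le C\gamma^{-d-2ka}.
\end{align*}
\end{proposition}

\subsection{Bounding the Approximation Error from Below}

A model that cannot resolve a small scale looks like an SOS polynomial at that scale, so it cannot follow a small copy of the polynomials \eqref{eq:nonsos}. The next proposition makes this precise. It is a quantitative form of the Taylor expansion argument used in \cite{BBCP06} to rule out smooth decompositions.

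Fix a Schwartz function $\varphi$ on $\R^m$ whose Fourier transform $\int\varphi(x)e^{-\mathrm i\xi\cdot x}dx$ is even, takes values in $[0,1]$ and equals one for $|\xi|\le1$. Put $\varphi_\lambda:=\lambda^m\varphi(\lambda\,\cdot)$. For a polynomial $M$ of degree $2k$, put $M_t(x):=t^{2k}M(x/t)$.

\begin{proposition}\label{prop:obstruction}
Let $r\in\mathbb N\cup\{\infty\}$, and let $M$ be a polynomial of degree $2k$ on $\R^m$ that is not a finite sum of at most $r$ squares of polynomials. Let $1\le p\le\infty$ and $K\ge1$. Then there are $\eta,c\in(0,1)$ such that the following holds for all $\lambda\ge1$ and $t:=\eta/\lambda$. Suppose that $F:\R^m\to\R$ is continuous with
\begin{align}\label{eq:F}
|F(x)|\le K(t+|x|)^{2k}\ \text{ for all } x,\qquad |F(x)-M_t(x)|\le Kt^{2k+1}\ \text{ for } |x|\le t .
\end{align}
Suppose that $G$ is a bounded smooth map from $\R^m$ to a Euclidean space of dimension at most $r$ with
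\begin{align}\label{eq:G}
\sup_x|\partial^\beta(G-G*\varphi_\lambda)(x)|\le1\quad\text{for } |\beta|=k+1 .
\end{align}
Then $\|F-|G|^2\|_p\ge c\,t^{2k+m/p}$.
\end{proposition}

To apply this to Gaussian PSD models, we need to know that a useful model cannot have a very small bandwidth.

\begin{proposition}\label{prop:bandwidth}
Let $B,c_0>0$, let $1\le p\le\infty$ and let $W\subset\R^d$ be a ball. There are $c_1,C>0$ such that the following holds for $N\ge2$. If $f\ge2c_0$ on $W$ and $q\in\mathcal G_N(B)$ satisfies $\|f-q\|_p\le c_1$, then the bandwidth of $q$ satisfies $\gamma^{-1}\le CN^{1/d}\sqrt{\log N}$.
\end{proposition}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition \ref{prop:sample}]
Let $(\phi_j)$ be an orthonormal basis of $V$, let $f_V$ be the orthogonal projection of $f$ onto $V$, and put $\hat f:=\sum_j\bigl(\frac1n\sum_i\phi_j(X_i)\bigr)\phi_j$. On $V$, the criterion equals $\|q-\hat f\|_2^2-\|\hat f\|_2^2$, so $\hat q$ is the metric projection of $\hat f$ onto $\mathcal C$. The element $q_*$ of $\mathcal C$ nearest to $f$ is the metric projection of $f_V$. Since metric projections onto convex sets are nonexpansive,
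\begin{align*}
\E\|\hat q-q_*\|_2^2\le\E\|\hat f-f_V\|_2^2\le\frac1n\sum_j\int\phi_j^2f\,dx\le\frac{\|f\|_\infty\dim V}{n}.
\end{align*}
The triangle inequality gives the assertion.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:quartic}]
Dividing by $\theta$, we may assume $\theta=1$. Put $R(y):=P(y)+|y|^4\ge0$.

\emph{Step 1: if $R(0)=0$, then $P(y)+9d|y|^4$ is SOS.}
The origin minimizes $R$, so $P=H+T$ with a quadratic form $H$ and a cubic form $T$. Since $R(\tau y)\ge0$ for all $\tau\in\R$, the quadratic function $\tau\mapsto H(y)+\tau T(y)+\tau^2|y|^4$ is nonnegative. Therefore
\begin{align}\label{eq:disc}
H(y)\ge0,\qquad T(y)^2\le4H(y)|y|^4 .
\end{align}
After an orthogonal change of coordinates, $H(y)=\sum_ih_iy_i^2$ with $h_1\ge\dots\ge h_d\ge0$. Let $\pi_i$ be the orthogonal projection onto $V_i:=\{y:y_1=\dots=y_{i-1}=0\}$, with $\pi_{d+1}:=0$. By \eqref{eq:disc}, we have $|T(y)|\le2\sqrt{h_i}\,|y|^3$ on $V_i$.

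Kellogg's inequality \cite{Kel28} states that if a form of degree $j$ is bounded in absolute value by one on the Euclidean unit ball, then its gradient has norm at most $j$ there. Applied to the restriction of $T$ to $V_i$, it gives $|\partial_iT(y)|\le6\sqrt{h_i}\,|y|^2$ for $y\in V_i$.

The cubic form $T(\pi_iy)-T(\pi_{i+1}y)$ vanishes when $y_i=0$, so it equals $y_iB_i(y)$ for a quadratic form $B_i$. Summing over $i$ gives $T=\sum_iy_iB_i$. The segment from $\pi_{i+1}y$ to $\pi_iy$ lies in $V_i$ and in the ball of radius $|y|$. Hence the mean value theorem gives $|B_i(y)|\le6\sqrt{h_i}\,|y|^2$, first for $y_i\neq0$ and then for all $y$ by continuity. We can thus write $B_i=2\sqrt{h_i}\,\tilde B_i$ with a quadratic form satisfying $|\tilde B_i(y)|\le3|y|^2$, where $\tilde B_i:=0$ if $h_i=0$. Now
\begin{align*}
H+T+9d|y|^4=\sum_{i=1}^d\Bigl[\bigl(\sqrt{h_i}\,y_i+\tilde B_i\bigr)^2+\bigl(3|y|^2-\tilde B_i\bigr)\bigl(3|y|^2+\tilde B_i\bigr)\Bigr].
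\end{align*}
Both factors in each product are nonnegative quadratic forms, so the right-hand side is SOS.

\emph{Step 2: the case $R(0)>0$.}
For $\rho>0$, define
\begin{align*}
\mu(\rho):=\min_{y\in\R^d}\bigl(R(y)+\rho|y|^2\bigr)\in(0,R(0)].
\end{align*}
The function $\mu$ is concave, hence continuous on $(0,\infty)$. Since $R\ge0$, we have $\mu(\rho)\ge\rho\mu(1)$ for $\rho\le1$. Thus $\mu(\rho)/\rho^2$ tends to infinity as $\rho\to0$ and to zero as $\rho\to\infty$, and we can fix $\rho$ with
\begin{align*}
\rho^2=144\,d\,\mu,\qquad \mu:=\mu(\rho).
\end{align*}
Let $z$ attain the minimum. Then $\rho|z|^2\le\mu$, and therefore $|z|^4\le\mu^2/\rho^2=\mu/(144d)$. Consider the following polynomials in $y$:
\begin{align*}
S_1&:=R(y)+\rho|y|^2-\mu+9d|y-z|^4,\\
S_2&:=8|y|^4+8|z|^4-|y-z|^4
=4\bigl(|y|^2-|z|^2\bigr)^2+|y+z|^2\bigl(2|y|^2+2|z|^2+|y-z|^2\bigr),\\
S_3&:=72d|y|^4-\rho|y|^2+\mu/2=\tfrac12\bigl(12\sqrt d\,|y|^2-\sqrt\mu\bigr)^2,\\
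S_4&:=\mu/2-72d|z|^4 .
\end{align*}
In the variable $v=y-z$, the polynomial $R(y)+\rho|y|^2-\mu$ is nonnegative, vanishes at $v=0$ and has quartic part $|v|^4$. So $S_1$ is SOS by Step 1. The displayed identities show that $S_2$ and $S_3$ are SOS, and $S_4$ is a nonnegative constant. Finally,
\begin{align*}
S_1+9d\,S_2+S_3+S_4=R(y)+144\,d\,|y|^4=P(y)+(144\,d+1)|y|^4 .
\end{align*}
In both cases, adding a nonnegative multiple of the square $|y|^4$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
Put $\varepsilon:=\gamma^a\le1$.

\emph{Step 1: local sums of squares.}
For $z\in\R^d$, let $P_z$ be the Taylor polynomial of degree $\lceil a\rceil-1\le2k-1$ of $u\mapsto f(z+\gamma u)$ at the origin. By Taylor's theorem, there is $L_1=L_1(\alpha,d,L)>0$ such that
\begin{align*}
|f(z+\gamma u)-P_z(u)|\le L_1\varepsilon|u|^a\le L_1\varepsilon(1+|u|^{2k}),\qquad u\in\R^d .
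\end{align*}
Since $f\ge0$, the polynomial $P_z+L_1\varepsilon(1+|u|^{2k})$ is nonnegative. It follows that
\begin{align*}
S_z(u):=P_z(u)+L_1\varepsilon\bigl(1+145\,d\,|u|^{2k}\bigr)
\end{align*}
is SOS. For $k=2$, this is Proposition \ref{prop:quartic} applied to $P_z+L_1\varepsilon$. For $k>2$, we have $d=1$, and nonnegativity suffices. The coefficients of $S_z$ are bounded by $C$, and $|S_z(u)-f(z+\gamma u)|\le C\varepsilon(1+|u|^{2k})$.

To pass from polynomials to translates of a Gaussian, we define $Y:\R^d\to\R^d$ by $Y(u)_i:=(e^{2\varepsilon u_i}-1)/(2\varepsilon)$. Then $|Y(u)|\le|u|e^{2|u|}$ and $|Y(u)-u|\le\varepsilon|u|^2e^{2|u|}$. The mean value theorem gives
\begin{align}\label{eq:local}
|S_z(Y(u))-f(z+\gamma u)|\le C\varepsilon e^{C|u|}\le C\varepsilon e^{|u|^2}.
\end{align}

\emph{Step 2: gluing.}
Let $h:=(\log(e/\varepsilon))^{-1/2}\le1$ and $w:=(2/\pi)^{d/2}h^d$. Uniformly in $v\in\R^d$, the Poisson summation formula gives
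\begin{align}\label{eq:poisson}
\Bigl|w\sum_{j\in\Z^d}e^{-2|v-hj|^2}-1\Bigr|\le\sum_{l\in\Z^d\setminus\{0\}}e^{-\pi^2|l|^2/(2h^2)}\le C\varepsilon,
\qquad w\sum_{j\in\Z^d}e^{-|v-hj|^2}\le C .
\end{align}
Let $Z:=\gamma h\Z^d\cap2Q$, which has at most $(5/(\gamma h))^d$ points. With $u_z:=(x-z)/\gamma$, define
\begin{align*}
q_0(x):=w\sum_{z\in Z}e^{-2|u_z|^2}S_z(Y(u_z)).
\end{align*}
By \eqref{eq:local},
\begin{align*}
|q_0(x)-f(x)|\le C\varepsilon\,w\sum_{z\in Z}e^{-|u_z|^2}+f(x)\,\Bigl|w\sum_{z\in Z}e^{-2|u_z|^2}-1\Bigr| .
\end{align*}
The first term is at most $C\varepsilon$ by \eqref{eq:poisson}, and its integral is at most $C\varepsilon w\gamma^d\,\#Z\le C\varepsilon$. The second term vanishes outside $Q$. For $x\in Q$, the lattice points outside $Z$ satisfy $|u_z|\ge1/\gamma$, so they contribute at most $Ce^{-1/\gamma^2}\le C\varepsilon$ to the first lattice sum in \eqref{eq:poisson}. Hence the second term is at most $C\varepsilon f(x)$. This proves both error bounds.

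\emph{Step 3: the coefficient matrix.}
For each $z\in Z$, we take the block of centres $z+\varepsilon\gamma\beta$, where $\beta$ runs over the multi-indices of order at most $k$. These centres do not depend on $f$, and their number is as claimed. We have
\begin{align*}
g_\gamma(x-z-\varepsilon\gamma\beta)=e^{-\varepsilon^2\beta\cdot\beta}\,e^{-|u_z|^2}e^{2\varepsilon\beta\cdot u_z}.
\end{align*}
By the binomial theorem, each function $e^{-|u_z|^2}Y(u_z)^\beta$ with $|\beta|\le k$ is therefore a linear combination of the Gaussians in the block of $z$, with coefficients bounded by $C\varepsilon^{-k}$.

Write $S_z=\sum_lp_{z,l}^2$ with $\deg p_{z,l}\le k$. Since $\sum_l\int_Qp_{z,l}^2=\int_QS_z\le C$, equivalence of norms shows that the squared coefficients of the $p_{z,l}$, summed over $l$, total at most $C$. Now
\begin{align*}
q_0(x)=w\sum_{z\in Z}\sum_l\Bigl(e^{-|u_z|^2}p_{z,l}(Y(u_z))\Bigr)^2 .
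\end{align*}
Thus $q_0$ is a Gaussian PSD model with a block diagonal matrix, and $\tr A\le Cw\varepsilon^{-2k}\,\#Z\le C\gamma^{-d-2ka}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:obstruction}]
Let $U$ be the unit ball of $\R^m$. By Section \ref{sec:sos}, the distance $\Delta$ in $L_p(U)$ from $M$ to the sums of at most $r$ squares of polynomials of degree at most $k$ is positive. In what follows, $\eta\in(0,1)$ is still free, and $C$ depends only on $M$, $p$, $K$ and $\varphi$. In particular, $C$ does not depend on the dimension of the range of $G$.

Put $E:=|G|^2-F$ and $\delta:=t^{-2k-m/p}\|E\|_p$. We may assume $\delta\le1$. By \eqref{eq:F},
\begin{align*}
|G(x)|\le\sqrt K(t+|x|)^k+|E(x)|^{1/2}.
\end{align*}
Let $|x|\le t$ and $|\beta|=k+1$. Since $t\le1/\lambda$, H\"older's inequality with exponent $2p$ gives
\begin{align*}
|\partial^\beta(G*\varphi_\lambda)(x)|
&\le\sqrt K\int(2/\lambda+|y|)^k|\partial^\beta\varphi_\lambda(y)|\,dy+C\lambda^{k+1+m/(2p)}\|E\|_p^{1/2}\\
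&\le C\lambda+C\lambda\,(\lambda t)^{k+m/(2p)}\le C\lambda .
\end{align*}
By \eqref{eq:G}, also $|\partial^\beta G(x)|\le C\lambda$. Hence the derivatives of order $k+1$ of $\tilde G(u):=t^{-k}G(tu)$ are bounded on $U$ by $C\lambda t=C\eta$. Let $T$ be the Taylor polynomial of degree $k$ of $\tilde G$ at the origin. Then $|\tilde G-T|\le C\eta$ on $U$, and so
\begin{align*}
\bigl||\tilde G|^2-|T|^2\bigr|\le C\eta\bigl(1+|\tilde G|^2\bigr)\quad\text{on } U .
\end{align*}
The definition of $\delta$ and the second condition in \eqref{eq:F} give $\|M-|\tilde G|^2\|_{L_p(U)}\le\delta+Ct\le\delta+C\eta$. In particular, $\||\tilde G|^2\|_{L_p(U)}\le C$. Since $|T|^2$ is a sum of at most $r$ squares, we obtain
\begin{align*}
\Delta\le\|M-|T|^2\|_{L_p(U)}\le\delta+C\eta .
\end{align*}
Choosing $\eta$ with $C\eta\le\Delta/2$ yields $\delta\ge\Delta/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bandwidth}]
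The set $\{x\in W:q(x)<c_0\}$ has volume at most $c_0^{-1}\int_W|f-q|\le Cc_1$. For small $c_1$, we therefore have $q\ge c_0$ on at least half of $W$. By \eqref{eq:factor},
\begin{align*}
q(x)\le N^{B+1}\exp\bigl(-2\min_i|x-x_i|^2/\gamma^2\bigr).
\end{align*}
So every point with $q(x)\ge c_0$ lies within distance $C\gamma\sqrt{\log N}$ of a centre. Comparing volumes gives $N(\gamma\sqrt{\log N})^d\ge c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We apply Proposition \ref{prop:gauss} with $\gamma:=C_1N^{-1/d}\sqrt{\log N}$. If first $C_1$ and then $N$ are large enough, then $\gamma\le1$ and there are at most $N$ centres. We add centres with zero coefficients if necessary. Since $|\int q_0-1|\le C\gamma^a\le1/2$ for large $N$, the density $q:=q_0/\int q_0$ satisfies the same bounds as $q_0$ with larger constants. In particular, the trace of its matrix is at most $N^{B_0}$ with $B_0:=2+2ka/d$. The bound for general $p$ follows from $\|\cdot\|_p\le\max\{\|\cdot\|_1,\|\cdot\|_\infty\}$.
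\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $\lambda:=\Lambda N^{1/d}\log N$, where the constant $\Lambda\ge1$ is chosen below. We use two families of densities. They may depend on $N$, but not on the model $q\in\mathcal G_N(B)$. In each family, all densities are bounded below by a fixed positive constant on a fixed ball. By Proposition \ref{prop:bandwidth}, either $\|f-q\|_p>c_1$, and there is nothing to prove, or
\begin{align}\label{eq:gamma}
\gamma^{-1}\le CN^{1/d}\sqrt{\log N}\qquad\text{and hence}\qquad\gamma^2\lambda^2\ge c\Lambda^2\log N .
\end{align}
The constants here do not depend on $\Lambda$. We assume \eqref{eq:gamma} from now on.

\emph{Step 1: the exponent $\alpha$.}
Let $f_0$ be an even, infinitely differentiable density supported in $Q$. Write $x_{(1)}$ for the first coordinate of $x$, and put
\begin{align*}
f(x):=f_0(x)\bigl(1+\tfrac12\lambda^{-\alpha}\sin(\lambda x_{(1)})\bigr),\qquad \zeta(x):=e^{-|x|^2}\sin(\lambda x_{(1)}).
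\end{align*}
Then $f\in\mathcal P^\alpha(L)$ and $f\ge f_0/2$, and all $L_{p'}$-norms of $\zeta$ are bounded by $C$. For large $N$,
\begin{align*}
\int f\zeta\,dx=\tfrac12\lambda^{-\alpha}\int f_0(x)e^{-|x|^2}\sin^2(\lambda x_{(1)})\,dx\ge c\lambda^{-\alpha}.
\end{align*}
Each product $e^{-|x|^2}g_\gamma(x-x_i)g_\gamma(x-x_j)$ is a translate of $e^{-\tau|x|^2}$, with $\tau:=1+2\gamma^{-2}$, multiplied by a factor in $(0,1]$. Its Fourier transform at a frequency of length $\lambda$ has modulus at most $\pi^{d/2}e^{-\lambda^2/(4\tau)}$. By \eqref{eq:gamma}, we have $\tau\le CN^{2/d}\log N$. Together with \eqref{eq:factor}, this gives $|\int q\zeta|\le CN^{B+1-c\Lambda^2}$, which is $o(\lambda^{-\alpha})$ if $\Lambda$ is large. H\"older's inequality yields $\|f-q\|_p\ge c\lambda^{-\alpha}$.

\emph{Step 2: saturation.}
Let $M$ be a nonnegative polynomial of degree $2k$ in $m\le d$ variables that is not a finite sum of at most $r$ squares, where $r\in\mathbb N\cup\{\infty\}$. We construct a density whose distance from all models in $\mathcal G_N(B)$ of rank at most $r$ is at least $c\lambda^{-2k-m/p}$.

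Write $x=(x',x'')\in\R^m\times\R^{d-m}$. Let $\chi:\R^d\to[0,1]$ be smooth, equal to one on $\frac14Q$ and supported in $\frac12Q$. Let $f_1$ be a smooth density supported in $Q\setminus\frac12Q$. The coefficients of $M_t$ are bounded uniformly in $t\in(0,1]$. After multiplying $M$ by a small positive constant, we may thus assume that $m_t:=\int\chi(x)M_t(x')\,dx\le1/2$ for all such $t$. Then
\begin{align*}
f^{(t)}(x):=\chi(x)M_t(x')+(1-m_t)f_1(x)
\end{align*}
belongs to $\mathcal P^\alpha(L)$ and satisfies $f^{(t)}\ge f_1/2$.

Fix $x''\in[-\frac14,\frac14]^{d-m}$. The function $F:=f^{(t)}(\cdot,x'')$ equals $M_t$ on $[-\frac14,\frac14]^m$ and is uniformly bounded. So it satisfies \eqref{eq:F} for all $t\le1/4$, with a constant $K$ independent of $t$ and $x''$. We take $\eta$ from Proposition \ref{prop:obstruction} for this $K$ and set $t:=\eta/\lambda$.

Let $q=|G|^2$ as in \eqref{eq:factor}, with $G$ taking values in a space of dimension at most $r$. The slice $G(\cdot,x'')$ is a combination of translates of the $m$-variate Gaussian $g_\gamma$, with coefficient vectors no longer than the $v_i$. On $\R^m$, we have $g_\gamma(x')=\E e^{\mathrm i\xi\cdot x'}$ for a centred normal vector $\xi$ whose covariance is $2\gamma^{-2}$ times the identity. Therefore, for $|\beta|=k+1$,
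\begin{align*}
\|\partial^\beta(g_\gamma-g_\gamma*\varphi_\lambda)\|_\infty\le\E\bigl[|\xi|^{k+1}\mathbf 1_{\{|\xi|>\lambda\}}\bigr]\le C\gamma^{-k-1}e^{-\gamma^2\lambda^2/8}.
\end{align*}
By \eqref{eq:gamma}, the right-hand side is at most $N^{-(B+1)/2}$ if $\Lambda$ and $N$ are large. Hence the slice satisfies \eqref{eq:G}, and Proposition \ref{prop:obstruction} gives
\begin{align*}
\|f^{(t)}(\cdot,x'')-q(\cdot,x'')\|_{L_p(\R^m)}\ge c\lambda^{-2k-m/p}.
\end{align*}
Taking the $L_p$-norm over $x''$, if $m<d$, proves $\|f^{(t)}-q\|_p\ge c\lambda^{-2k-m/p}$.

\emph{Step 3: the choice of $M$.}
For (i), we combine Step 1 with Step 2 for $r=\infty$. We take $M=M_{\mathrm{Mo}}$ if $d=2$, so that $(m,2k)=(2,6)$, and $M=M_{\mathrm{CL}}(\cdot,1)$ if $d\ge3$, so that $(m,2k)=(3,4)$. For (ii), we use Step 1 and $M(u)=1+|u|^2$ on $\R^r$. Its homogenization is a quadratic form of rank $r+1$, so it is not a sum of $r$ squares. For (iii), we take $M=M_{\mathrm{CL}}$ with $m=4$. Since this polynomial is homogeneous, $M_t=M$, and $f^{(t)}$ does not depend on $t$.
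\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:learning}]
The set $\mathcal C_N$ lies in the span of the products $g_\gamma(\cdot-x_i)g_\gamma(\cdot-x_j)$ with $i$ and $j$ in the same block. This span has dimension at most $CN$, so the first bound follows from Proposition \ref{prop:sample} and Theorem \ref{thm:upper}. For every $q\in\mathcal C_N$, the definition of $\hat q_p$ gives
\begin{align*}
\|\hat q_p-f\|_p\le\|q-\tilde f_{n,p}\|_p+\|\tilde f_{n,p}-f\|_p\le\|q-f\|_p+2\|\tilde f_{n,p}-f\|_p .
\end{align*}
The second bound now follows from Theorem \ref{thm:upper} and \eqref{eq:minimax}. Finally, the worst-case risk of an estimator with values in $\mathcal G_N(B)$ is at least the lower bound in \eqref{eq:minimax} and at least the lower bound in \eqref{eq:lower}. It is therefore at least their average.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hierarchy}]
In this proof, constants depend only on $X$, $\|\cdot\|$ is the supremum norm on $X$, and $dz$ is the product of the uniform probability measures. We write $x=(x^{(1)},\dots,x^{(I)})$ for the blocks of $x\in\R^D$. The inequality $f_{(s)}\le f_{\min}$ is clear. For the upper bound, we may assume that $f_{\min}=0$ and $\|f\|=1$.

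\emph{Step 1: local sums of squares.}
Let $g\in\Pi_\nu$. Along a rotation of one block in a plane, $g$ is a trigonometric polynomial of degree at most $\nu$ in the angle. For coordinates $j,l$ of the same block, let $V_{jl}:=x_j\partial_l-x_l\partial_j$. This operator maps $\Pi_\nu$ into itself, and Bernstein's inequality for trigonometric polynomials gives
\begin{align}\label{eq:bernstein}
\|V_{jl}g\|\le\nu\|g\|,\qquad |g(x)-g(z)|\le C\nu\|g\|\,|x-z|\quad\text{for } x,z\in X .
\end{align}
Let $\pi(x):=(x^{(i)}/|x^{(i)}|)_{i\le I}$. Since $g\circ\pi$ is homogeneous of degree zero in each block, Euler's identity gives, for $l$ in block $i$,
\begin{align*}
\partial_l(g\circ\pi)=|x^{(i)}|^{-2}\sum_{j\text{ in block }i}x_j\,(V_{jl}g)\circ\pi .
\end{align*}
Let $\chi\ge0$ be smooth, equal to one on $X$, and compactly supported in the set where no block vanishes. Then $F:=\chi\cdot(f\circ\pi)$ is a nonnegative extension of $f$ to $\R^D$. Iterating the last identity and using \eqref{eq:bernstein}, we see that the fourth derivatives of $F$ are bounded by $C\nu^4$. Hence the cubic Taylor polynomial $P_z$ of $F$ at $z\in X$ satisfies $|F(z+y)-P_z(y)|\le\theta|y|^4$ with $\theta:=C\nu^4$. By Proposition \ref{prop:quartic}, $S_z(y):=P_z(y)+145D\theta|y|^4$ is SOS, and
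\begin{align}\label{eq:Sz}
|S_z(x-z)-f(x)|\le C\nu^4|x-z|^4,\qquad x,z\in X .
\end{align}

\emph{Step 2: gluing.}
For $\ell\ge1$, let $U_\ell$ be the polynomial of degree $\ell$ with $U_\ell(\cos\omega)=\sin((\ell+\frac12)\omega)/\sin(\omega/2)$. Define the Jackson-type kernel
\begin{align*}
K_\ell(x,z):=c_\ell\prod_{i=1}^IU_\ell\bigl(x^{(i)}\cdot z^{(i)}\bigr)^{2(D+2)},
\end{align*}
where $c_\ell>0$ is chosen so that $\int K_\ell(x,z)\,dz=1$ for all $x\in X$. As a function of $x$, it is the square of an element of $\Pi_{\kappa\ell}$, where $\kappa:=I(D+2)$.

We have $|U_\ell(\cos\omega)|\le C\min\{\ell,1/\omega\}$ on $(0,\pi]$ and $U_\ell(\cos\omega)\ge c\ell$ on $[0,1/\ell]$. On $\mathbb S^{d_i}$, the angle $\omega$ to a fixed point has density proportional to $\sin^{d_i-1}\omega$. With $n_0:=2(D+2)>d_i+4$, it follows that
\begin{align*}
\int_0^\pi U_\ell(\cos\omega)^{n_0}\sin^{d_i-1}\omega\,d\omega\ge c\ell^{n_0-d_i},\qquad
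\int_0^\pi\omega^4U_\ell(\cos\omega)^{n_0}\sin^{d_i-1}\omega\,d\omega\le C\ell^{n_0-d_i-4}.
\end{align*}
This and Jensen's inequality give
\begin{align}\label{eq:moments}
\int K_\ell(x,z)|x-z|^j\,dz\le C\ell^{-j},\qquad j\in\{1,4\}.
\end{align}
Let $\ell\ge\nu$, and put $q(x):=\int K_\ell(x,z)S_z(x-z)\,dz$. The integrand depends continuously on $z$ and, as a function of $x$, lies in the closed convex cone $\Sigma_{\kappa\ell+2}$. Hence $q\in\Sigma_{\kappa\ell+2}$. By \eqref{eq:Sz} and \eqref{eq:moments}, the remainder $E:=f-q\in\Pi_{2\kappa\ell+4}$ satisfies $\|E\|\le C(\nu/\ell)^4$.

\emph{Step 3: absorbing the remainder.}
This step is the kernel inversion of \cite{FF21}. Let $C_2\ge2$ be an integer, and put $\mathcal Kg(x):=\int K_{C_2\ell}(x,z)g(z)\,dz$. By the Funk--Hecke formula, every product of spherical harmonics of the factors is an eigenfunction of $\mathcal K$. So $\mathcal K$ maps $\Pi_{2\kappa\ell+4}$ into itself. On this space, \eqref{eq:bernstein} and \eqref{eq:moments} give $\|g-\mathcal Kg\|\le\frac12\|g\|$ if $C_2$ is large enough, depending only on $X$. By the Neumann series, $E=\mathcal Kg$ for some $g$ with $\|g\|\le2\|E\|$. Consequently,
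\begin{align*}
f+2\|E\|=q+\int K_{C_2\ell}(\cdot,z)\bigl(g(z)+2\|E\|\bigr)\,dz\in\Sigma_{\kappa C_2\ell}.
\end{align*}
For $s\ge\kappa C_2\nu$, the choice $\ell:=\lfloor s/(\kappa C_2)\rfloor$ yields $f_{(s)}\ge-2\|E\|\ge-C(\nu/s)^4$.

\emph{Step 4: sharpness.}
Let $o\in X$ be the point whose blocks all equal the first standard basis vector. Since $d_1+\dots+d_I\ge4$, there are four coordinate functions $u=(u_1,\dots,u_4)$ on $\R^D$ that vanish at $o$. Put $f:=M_{\mathrm{CL}}\circ u\in\Pi_4$, so that $f_{\min}=0$. Let $R_j(\omega_j)$ be the plane rotation by the angle $\omega_j$ that turns the first axis of the block of $u_j$ towards the axis of $u_j$. Define
\begin{align*}
\Phi(\omega):=R_1(\omega_1)\cdots R_4(\omega_4)\,o\in X,\qquad\omega\in\R^4 .
\end{align*}
The coordinates of $\Phi$ are trigonometric polynomials of degree at most one in each $\omega_j$. Moreover, $|u(\Phi(\omega))|\le C|\omega|$ and $u(\Phi(\omega))=\omega+O(|\omega|^2)$. So $F:=f\circ\Phi$ satisfies \eqref{eq:F} with $M=M_{\mathrm{CL}}$, $k=2$ and one constant $K$, for all $t\le1$.

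Suppose that $f+\varepsilon\in\Sigma_s$. Then $\varepsilon\ge0$ and $F+\varepsilon=|G|^2$, where the components of $G$ are trigonometric polynomials with frequencies of length at most $\lambda:=2s$. Thus $G*\varphi_\lambda=G$, and Proposition \ref{prop:obstruction} with $p=r=\infty$ gives $\varepsilon\ge cs^{-4}$.
\end{proof}

\section{Discussion and Conclusions}\label{sec:discussion}

We have studied Gaussian PSD models without assuming that the target density is a sum of smooth squares. Up to smoothness four, the assumption is unnecessary, and block diagonal models attain the optimal approximation and learning rates. Beyond four, and in dimension at least three, the uniform approximation order no longer improves, because some nonnegative quartic polynomials are not sums of squares. The same two mechanisms determine the convergence rate $s^{-4}$ of the sum-of-squares hierarchy on spheres and tori.

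Some cases are not settled here. For $d=2$, we only know that the saturation order in the supremum norm lies between $4$ and $6$. For $d\ge3$ and $p<\infty$, it lies between $4$ and $4+3/p$. Theorem \ref{thm:lower} concerns models with one scalar bandwidth and a polynomially bounded trace, and we make no claim without these restrictions. Finally, Theorem \ref{thm:hierarchy} is a statement for fixed $X$. Unlike the $O(s^{-2})$ bound of \cite{FF21}, it does not track the dependence on the dimension.

\end{document}
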